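# Parametric multi-terminal flows in dense networks: Computing the $2^k$ cut-trees together

Claude

*Autonomous unpublished manuscript*

## Abstract

When $k$ edge capacities of an undirected network with $n$ vertices and $m$ edges vary, $2^k$ Gomory–Hu cut-trees determine the all pairs maximum flow values and minimum cuts for every setting of the parameters. Computed separately, these trees take $2^km^{1+o(1)}$ time, which is $2^kn^{2+o(1)}$ in a dense network. We show that they can be computed together at a polynomially smaller cost. Assume that the fixed capacities are polynomially bounded integers and that $k=O(\log n)$, and fix $\varepsilon>0$. Our Monte Carlo algorithm takes time $O(2^{2k/3}n^{2+\varepsilon})$ for $k\le 0.32\log_2 n$, and $O(2^kn^{1.791})$ for $k\ge\log_2n$. Its time is $O(2^kn^{5/3+\varepsilon})$ once $k/\log n$ exceeds a constant depending on $\varepsilon$. It gives no gain on sparse networks.

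*Keywords:* Multi-terminal network flows; Cut-trees; Sensitivity analysis; Matrix multiplication

## 1. Introduction

Gomory and Hu [1] showed that one weighted tree represents a minimum cut for every pair of vertices of an undirected network. Elmaghraby [2] asked how the corresponding flow values depend on the capacity of an edge. Barth, Berthomé, Diallo and Ferreira [3, Theorem 13] answered this for $k$ independently varying edges: it is enough to perform $2^k$ cut-tree computations, one for each way of giving these edges capacity $0$ or $\infty$.

Since then, the cost of one cut-tree has fallen to $m^{1+o(1)}$ for polynomially bounded integer capacities [4–7]. The parametric problem can therefore be solved in time $2^km^{1+o(1)}$, and we know of no general bound that is polynomially better. Sensitivity oracles for all pairs minimum cuts [8,9] address a different question, namely a single edge update that is not known in advance.

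In this paper, we show that in a dense network the $2^k$ computations can share most of their work. Let $\mathrm{MM}(n,q)$ be the time needed to multiply an $n\times n$ matrix by an $n\times q$ matrix, both with $O(\log n)$-bit integer entries. Suppose that the fixed capacities are polynomially bounded integers and that $k=O(\log n)$. Our main result (Theorem 24) computes all $2^k$ cut-trees, with high probability, in time
$$O\big(2^{2k/3}\,n^{4/3+\varepsilon}\,\mathrm{MM}(n,2^k)^{1/3}\big).$$
For $k\le0.32\log_2n$, this is the cost of about $2^{2k/3}$ dense cut-tree computations instead of $2^k$. For larger $k$, the time per tree is polynomially smaller than the size of a dense network. On dense networks, the gain is polynomial whenever $k=\Omega(\log n)$. The output is the same as in [3], so the parameters may take arbitrary nonnegative real values.

The main step is a trade-off for a single cut-tree. We compute it from about $K$ matrix–vector products with the fixed capacities and about $n^2/\sqrt K$ further time. The products requested by the $2^k$ computations are then answered together.

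The closest earlier work is that of Trabelsi [10], who *verifies* many guessed maximum flows at once by bucketing sorted potentials and multiplying rectangular matrices. The bucketing idea goes back to Matoušek [11]. Here the cuts must be found, and we combine several known ideas to do so.

- The outer loop of our minimum cut algorithm is the contracting proximal method of Doikov and Nesterov [12]. The exponent $2/3$ is the one familiar from ball acceleration [13,14].
- The inner loop is a form of iterative refinement [15].
- The frames of Section 4.2 are inspired by weighted barriers [16] and by the use of expanders in interior point methods [17].
- The passage from cuts to cut-trees follows [4,18,19] and uses the guide trees of [7]. We give the argument because every intermediate network must be kept in implicit form.

Section 2 contains the definitions and Section 3 the elementary operations. Section 4 treats a single vertex pair and Section 5 a single cut-tree. Section 6 applies these results to $k$ parametric edges, and Section 7 lists open problems.

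## 2. Definitions

### 2.1. Cut-trees and parametric edges

We write $c(S)$ for the capacity of the cut defined by a vertex set $S$, and $f_{s,t}$ for the maximum flow value between $s$ and $t$.

**Definition 1.** A *cut-tree* is a weighted tree on the vertices of the network with the following property. For all $s\ne t$, a lightest edge of the path from $s$ to $t$ has weight $f_{s,t}$, and its removal defines a minimum cut between $s$ and $t$.

Let $e_1,\dots,e_k$ be the parametric edges, with capacities $\lambda_1,\dots,\lambda_k$. For $J\subseteq\{1,\dots,k\}$, let $G_J$ be the network in which $e_i$ has capacity $0$ if $i\in J$ and $\infty$ otherwise. Let $f^J_{s,t}$ denote its flow values. An infinite capacity is represented by a polynomially bounded integer exceeding the sum of all finite ones.

**Proposition 2** ([3, Theorem 13]). *We have $f^\lambda_{s,t}=\min_J\big(f^J_{s,t}+\sum_{i\in J}\lambda_i\big)$. A minimum cut is given by the cut-tree of a network $G_J$ attaining the minimum.*

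### 2.2. Products and structured networks

Fix a small $\varepsilon>0$, assume that $n$ is large, and let $\beta$ be a power of two in $[n^\varepsilon,2n^\varepsilon]$. The notation $\tilde O$ hides polylogarithmic factors. Hidden constants may depend on $\varepsilon$ and on the exponents bounding the input, except that the constant in $n^{O(\varepsilon)}$ is absolute. Each randomized step is run with failure probability $n^{-C}$, for a sufficiently large constant $C$.

Let $G$ be the network of the fixed edges, on $V=\{1,\dots,n\}$. Write its capacity matrix as $\sum_i2^iA_i$, with $O(\log n)$ binary matrices $A_i$. We regard each nonzero entry of $A_i$ above the diagonal as an edge of capacity $2^i$. Reading an entry takes constant time.

A *product* is the computation of $A_ix$ for a vector $x$ with $O(\log n)$-bit entries. Products are counted separately from time. Fix $K\in[1,n^{2/3}]$ and put $r_0=n/K^{3/2}$. One *unit* of work consists of
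$$n^{O(\varepsilon)}K\text{ products}\qquad\text{and}\qquad n^{2+O(\varepsilon)}/\sqrt K\text{ time}.$$

**Definition 3.** A *structured network* has vertex set $V$ together with $\tilde O(n)$ further vertices. It is given by a partition of $V$ and a list of $\tilde O(n)$ *explicit* edges. Its other edges, called *dense*, are the edges of $G$ that lie inside the parts. Explicit capacities are polynomially bounded multiples of a common number $2^{-O(\log n)}$.

**Definition 4.** A function on the dense edges is *tame* if, for each capacity $2^i$, its value on $[u,v]$, $u<v$, is a sum of $\tilde O(1)$ terms
$$a(u)\,b(v)\,\mathbf 1[\pi(u)-\pi(v)\in B].$$
Here $a,b:V\to\mathbb Q$ and $\pi:V\to\mathbb Q^{O(1)}$ are stored explicitly, and $B$ is a box. A family of functions $\psi_e(x)$ is tame if it has this form when each term may also contain a bounded power of $x$, and $O(1)$ conditions that place $x-(\pi'(u)-\pi'(v))$ in an interval.

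Tameness is preserved by sums, multiplication and differentiation. It is also preserved by evaluation at, and integration from, a point $\pi'(u)-\pi'(v)$. For integration, one distinguishes the possible orders of the $O(1)$ endpoints, and each comparison is again a box condition. These operations will be nested only to constant depth.

### 2.3. Precision

Our subroutines are nested to constant depth. In each of them, the points considered have coordinates $n^{O(1)}$, because they lie in bounded sublevel sets or are bounded affine combinations of such points. Values, slopes and curvatures are $n^{O(1)}$ on this region. These exponents do not depend on the accuracy requested from deeper calls.

A quantity is *negligible* if it can be made smaller than any prescribed inverse polynomial by increasing that accuracy. Accuracies are chosen from the outermost call inwards, and they affect the cost only through logarithmic factors. A *near-minimizer* is a point with negligible error in value. Computed points lie on a grid of negligible mesh, so all numbers have $O(\log n)$ bits.

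We need a ramp function $\chi$, which is chosen last. Let $\Lambda=O(\log n)$ be a power of two such that $2^{-\Lambda}$ is negligible. Put $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. In between, interpolate linearly through the values $\chi(\frac12+\frac j{2\Lambda})=2^{j-\Lambda}$, $1\le j\le\Lambda$. Then $0\le\chi'\le2\Lambda\chi$ up to a negligible term.

For a differentiable convex function $g$, put $D_g(w',w)=g(w')-g(w)-\nabla g(w)\cdot(w'-w)$.

**Lemma 5.** *Let $g=g_1+g_2$, where both terms are convex and $g_2$ has polynomially bounded curvature. If $w$ is a near-minimizer of $g$, then $g(w')-g(w)\ge D_{g_2}(w',w)$ up to a negligible term.*

**Proof.** For $0<\theta\le1$,
$$g(w+\theta(w'-w))\le g(w)+\theta\big(g(w')-g(w)-D_{g_2}(w',w)\big)+\theta^2n^{O(1)}.$$
Take for $\theta$ the square root of the bound on the error of $w$. □

## 3. Elementary operations on structured networks

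Let $\mathcal C(r)$ denote the following cost. If $r\le r_0$, it is $\tilde O(nr+n)$ time and no product. Otherwise it is $\tilde O(\sqrt{r/r_0})$ products and $\tilde O(n\sqrt{rr_0})$ time. In particular, $\mathcal C(n)$ is at most one unit.

**Lemma 6.** *Let $X\subseteq V$, and let a tame function vanish on the edges with no end in $X$. At cost $\mathcal C(|X|)$, we can compute its sum over the edges at each vertex. If the function is nonnegative, we can also draw $\tilde O(n)$ independent edges with probabilities proportional to it.*

**Proof.** Consider one term and a set $Y\subseteq V$. A *request* specifies a vertex $u$ and a box, and asks for the sum of $A_i(u,v)b(v)$ over the $v\in Y$ with $\pi(v)$ in the box.

A range tree on $Y$ has canonical subsets of total size $\tilde O(|Y|)$, and each box is a disjoint union of $\tilde O(1)$ of them. For any $g\ge1$, only $\tilde O(g)$ of these subsets have more than $|Y|/g$ elements. For each such subset, one product gives the required sum for every $u$. The other subsets are scanned. Thus $Q$ requests take $\tilde O(g)$ products and $\tilde O(gn+Q+Q|Y|/g)$ time. Plain scanning takes $\tilde O(n+Q|Y|)$ time.

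The sums at vertices outside $X$ need $n$ requests with $Y=X$. The sums at vertices of $X$ need $|X|$ requests with $Y=V$.

To sample, assign each edge to its end outside $X$, or to its smaller end if both lie in $X$. Draw this end according to the totals assigned to it. Find the other end by binary search on its index, using requests with $Y=X$, and then draw the index $i$. In all cases $Q|Y|=\tilde O(n|X|)$. Take $g=\sqrt{|X|/r_0}$ if $|X|>r_0$, and scan otherwise. □

**Lemma 7.** *Let $\kappa_e\ge0$ be tame weights that vanish on edges with no end in $X$, with Laplacian $L$, and let $1/\gamma=\tilde O(1)$. At cost $\mathcal C(|X|)$, we can choose and reweight $\tilde O(n)$ of these edges so that their Laplacian $\tilde L$ satisfies*
$$|x^T\tilde Lx-x^TLx|\le\gamma\,x^T(L+\zeta I)x\quad\text{for all }x,$$
*where $\zeta$ is negligible.*

**Proof.** We use the chain of regularized sparsifiers of [20]. Start with a polynomially large $\zeta$ and $\tilde L=0$, and halve $\zeta$ at each step.

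After halving, $\tilde L+\zeta I$ is within constant factors of $L+\zeta I$. In time $\tilde O(n)$, the method of [21] gives vectors $z_u$ of dimension $O(\log n)$ such that $\|z_u-z_v\|_2^2$ is within constant factors of $(1_u-1_v)^T(L+\zeta I)^{-1}(1_u-1_v)$. The numbers $\kappa_e\|z_u-z_v\|_2^2$ are tame and have sum $O(n)$. Draw $O(n\gamma^{-2}\log n)$ edges in proportion to them, and reweight these edges to obtain an unbiased estimate of $L$. The matrix Chernoff bound gives the inequality for the new $\zeta$. □

In particular, this lemma preserves all cuts within a factor $1\pm2\gamma$ when the nonzero weights are at least an inverse polynomial.

**Lemma 8.** *Let $E'$ be a set of at most $m'$ dense edges with a tame indicator. In one unit, we can partition $V$ so that $\tilde O(m'/\beta^2)$ edges of $E'$ join different parts and, for every $x\in\mathbb R^V$,*
$$\sum_{\text{parts }P}\ \min_z\sum_{u\in P}|x_u-z|\le\frac{2n\beta^4}{m'}\sum_{[u,v]\in E'}|x_u-x_v|.$$

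**Proof.** Compute a sparsifier of the unweighted graph $E'$ that preserves cuts within a factor $2$. Put $b=m'/(n\beta^2)$, and replace each edge of weight $\kappa$ by $\lfloor\kappa/b\rfloor$ parallel edges. This gives at most $2n\beta^2$ edges.

By [22], a graph with $M$ edges can be partitioned in time $\tilde O(M/\phi)$ into parts of conductance at least $\phi$, with $\tilde O(\phi M)$ edges between parts. Take $\phi=\beta^{-2}$, and make isolated vertices singletons. The sparsifier weight between parts, including the rounding losses, is $\tilde O(nb)$. This proves the first assertion.

Within a part $P$, every set $S$ sends at least $\beta^{-2}\min(|S|,|P\setminus S|)$ edges to $P\setminus S$. Integrate this inequality over the level sets of $x$, taking for $z$ a median. The resulting factor is $2\beta^2/b$. □

Call a function *sparse* if it is a sum of $\tilde O(n)$ convex functions, each depending on the difference of two variables and evaluable in time $\tilde O(1)$. One variable is fixed at $0$.

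**Lemma 9.** *A near-minimizer of a sparse function whose modulus of strong convexity is $n^{-O(1)}$ can be found in time $n^{1+o(1)}$.*

**Proof.** Work on a grid of negligible mesh $h$. At the current point, replace each summand by its linear interpolant at the displacements $0,\pm h,\pm2h,\pm4h,\dots$, restricted to a sufficiently large polynomial range. Round the slopes monotonically, with negligible error.

Minimizing the new function is dual to a minimum cost flow problem with $\tilde O(n)$ arcs and, after scaling, polynomially bounded integer data. An optimal flow and integral potentials can be found in time $n^{1+o(1)}$ [5].

The interpolants majorize the summands. For any nonzero grid displacement $\delta$, there is a breakpoint between $\delta/2$ and $\delta$. By convexity, the interpolant at $\delta/2$ is therefore at most the mean of the summand's values at $0$ and $\delta$. Each iteration thus halves the gap to the best grid point, up to a negligible term, and $O(\log n)$ iterations suffice. □

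## 4. Minimum cut with respect to a single vertex pair

In this section, we fix a structured network and two vertices $s,t$. A potential $y$ assigns a real number to each vertex, with $y_t=0$. For $e=[u,v]$, put $\Delta_e(y)=y_u-y_v$.

### 4.1. Minimizing a smooth function

**Definition 10.** A *star system* divides the dense edges into $O(1)$ classes with tame indicators. Each class $a$ has a scale $\sigma_a$ and a partition of $V$ such that every edge of the class lies within a part. Each of these parts has a new variable, its *centre*.

A point $w$ consists of a potential and values for the centres. If $o$ is the centre of the part containing $u$ in class $a$, put
$$x_{u,a}(w)=(w_u-w_o)/\sigma_a,\qquad \|w\|=\sum_{u,a}|x_{u,a}(w)|.$$
For an edge $e=[u,v]$ of class $a$, put $d_e(w)=\Delta_e(w)/\sigma_a=x_{u,a}(w)-x_{v,a}(w)$.

We say that $u$ *moves by more than $\rho$* between $w$ and $w'$ if $|x_{u,a}(w-w')|>\rho$ for some $a$. At most $\|w-w'\|/\rho$ vertices do so.

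**Definition 11.** A *smooth problem* consists of a point $w_0$, a set $X_0\subseteq V$ and a function
$$\Phi(w)=S(w)+\sum_{e\text{ dense}}\psi_e(d_e(w)).$$
The function $S$ is sparse and has modulus of strong convexity $n^{-O(1)}$. The family $(\psi_e)$ is tame and convex. Moreover, for some $H=\tilde O(1)$ with $H\ge1$:

(a) each $\psi_e''$ is continuous, and $|\psi_e'''|\le H\psi_e''$ up to a negligible term;

(b) if $e$ has no end in $X_0$, then $\psi_e$ vanishes within distance $1/H$ of $d_e(w_0)$.

The *size* of the problem is $1+|X_0|+\|w^*-w_0\|$, where $w^*$ minimizes $\Phi$. The algorithm does not need to know the size.

Write $\langle x\rangle=\min(x^2,|x|)$. Let $\varphi$ be the even function with $\varphi(0)=\varphi'(0)=0$ whose second derivative equals $1$ on $[-1,1]$ and, beyond that, interpolates $1/|x|$ linearly between consecutive powers of two. Then
$$\varphi''(x)\ge\frac1{\max(1,|x|)},\qquad|\varphi'''|\le\varphi'',\qquad\varphi(x)=O(\langle x\rangle\log n)\tag{1}$$
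on any polynomial range. Such a range meets $O(\log n)$ pieces of $\varphi$.

Algorithm 1 solves a smooth problem. It uses $\theta=1/\beta$ and $D=D_\Omega$, where
$$\Omega(z)=\frac1n\sum_{u,a}\varphi\big(n\,x_{u,a}(z-w_0)\big).$$
The numbers $\eta_0$ and $\mu_0$ are sufficiently large polynomials in $n$. We take $\mu_j=2^{-j}\mu_0$ and $(1-\theta)\eta_{i-1}\le\eta_i\le(1-\theta/2)\eta_{i-1}$. The regularizer at a point $b_j$ is
$$Q_j(w)=\vartheta\sum_e\psi_e''(d_e(b_j))\,\varphi(d_e(w-b_j)),$$
where $\vartheta$ is a sufficiently small constant multiple of $1/(H\log n)$.

**Algorithm 1** Minimize$(\Phi,w_0,X_0)$

1. $z_0\leftarrow w_0$.
2. **for** $i=0$ to $O(\beta\log n)$:
3. &emsp; $v\leftarrow(1-\theta)w_i+\theta z_i$; $b_0\leftarrow v$; let $g(w)=\Phi(w)+\eta_iD(z_i+(w-v)/\theta,\,z_i)$.
4. &emsp; **for** $j=0$ to $O(\log n)$:
5. &emsp;&emsp; $p\leftarrow b_j$; let $g_j(w)=g(w)+\mu_j\|w-v\|+Q_j(w)$.
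6. &emsp;&emsp; **repeat** $O(\log n)$ times: replace $p$ by a near-minimizer of the model of $g_j$ at $p$ (Lemma 14).
7. &emsp;&emsp; $b_{j+1}\leftarrow p$.
8. &emsp; $w_{i+1}\leftarrow p$; $z_{i+1}\leftarrow z_i+(p-v)/\theta$.
9. **return** $p$.

The next three lemmas analyze the three loops, from the outermost inwards.

**Lemma 12.** *Let the problem have size $r$, and suppose that each $w_{i+1}$ is a near-minimizer of its function $g$. Let $r_i$ be the distance, in $\|\cdot\|$, from $v$ to the minimizer of $g$ in iteration $i$. Then the output is a near-minimizer of $\Phi$, every $v$ is within $\tilde O(r)$ of $w_0$, and*
$$\sum_ir_i^2=\tilde O(r^2/\beta^2).$$

**Proof.** Put $E_i=\Phi(w_i)-\Phi(w^*)$. Apply Lemma 5 to $g$, with $w'=(1-\theta)w_i+\theta w^*$ and with the term $\eta_iD$ as $g_2$. Up to a negligible term,
$$E_{i+1}+\eta_iD(z_{i+1},z_i)+\eta_iD(w^*,z_{i+1})\le(1-\theta)E_i+\eta_iD(w^*,z_i).$$
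Divide by $\eta_i$ and sum over $i$, using $(1-\theta)/\eta_i\le1/\eta_{i-1}$ and $\eta_0\ge E_0$. By (1), $D(w^*,z_0)=O(r\log n)$. Hence, for all $i$,
$$\frac{E_{i+1}}{\eta_i}+D(w^*,z_{i+1})+\sum_{l\le i}D(z_{l+1},z_l)=O(r\log n).\tag{2}$$
This proves convergence.

By (1), a summand of $D$ with arguments $x,x'$ is at least $(x-x')^2/\big(2(|x|+|x'|+1/n)\big)$. The Cauchy–Schwarz inequality then gives
$$\|z-z'\|^2\le2D(z,z')\big(\|z-w_0\|+\|z'-w_0\|+O(1)\big).\tag{3}$$
Applied to $w^*$ and $z_i$, this yields $\|z_i-w_0\|=O(r\log n)$. Every $v$ is a convex combination of the $z_i$, so it obeys the same bound. Finally, strong convexity gives $r_i=\theta\|z_{i+1}-z_i\|$ up to a negligible term. The last assertion follows from (2) and (3). □

We now fix an iteration $i$. Let $w^\dagger$ minimize $g$, and put $\hat r=r_i+1/n$.

**Lemma 13.** *Suppose that each $b_{j+1}$ is a near-minimizer of $g_j$. Then, for all $j$,*
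$$Q_j(w^\dagger)\le\mu_j\hat r,\qquad g_j(b_j)\le g(w^\dagger)+6\mu_j\hat r.\tag{4}$$
*Consequently, the last $b_j$ is a near-minimizer of $g$. Moreover, every point whose $g_j$-value exceeds $g_j(b_j)$ by at most a negligible amount lies within $7\hat r$ of $v$.*

**Proof.** For $j=0$, (4) holds by the choice of $\mu_0$. Assume it for $j$. Then $g_j(w^\dagger)\le g(w^\dagger)+2\mu_j\hat r$, so
$$g_{j+1}(b_{j+1})\le g_j(b_{j+1})\le g(w^\dagger)+3\mu_j\hat r.$$
This is the second inequality for $j+1$.

By Definition 11(a), $\psi_e''$ changes by a factor at most $3$ over a distance $1/H$, up to a negligible term. Integrating twice gives
$$D_{\psi_e}(d+\delta,d)\ge\psi_e''(d)\langle\delta\rangle/(6H),$$
again up to a negligible term. Since $g_j\ge g(w^\dagger)$ everywhere, Lemma 5 yields
$$\sum_e\psi_e''(d_e(b_{j+1}))\,\langle d_e(w^\dagger-b_{j+1})\rangle\le18H\mu_j\hat r.$$
By (1) and the choice of $\vartheta$, we obtain $Q_{j+1}(w^\dagger)\le\mu_{j+1}\hat r$.

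The last assertion follows from $g_j(w)\ge g(w^\dagger)+\mu_j\|w-v\|$. □

The regularizer $Q_j$ grows slightly faster than linearly. This allows us to absorb the error of a sparsifier, even along a long step.

**Lemma 14.** *At each execution of line 6, there is a function $M$, called the model, with the following properties.*

1. *A near-minimizer of $M$ has at most half the $g_j$-error of $p$, up to a negligible term.*
2. *For a set $X$ with $|X|=\tilde O(\hat r)$, the triple $(M,p,X)$ is a smooth problem of size $1+\tilde O(\hat r)$.*
3. *The model can be built at cost $\mathcal C(\tilde O(r))$.*
4. *A test based on Lemma 9 either finds a near-minimizer of $M$ or fails. It can fail only if $1/\hat r=\tilde O(1)$.*

**Proof.** By induction over the repetitions, using property 1, the value $g_j(p)$ exceeds $g_j(b_j)$ only negligibly. Hence $\|p-b_j\|\le14\hat r$.

*Construction.* Let $X$ be the set of vertices that move by more than $1/(2H)$ between $b_j$ and $p$. Then $|X|\le28H\hat r$. Call an edge *quiet* if it has no end in $X$.

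Let $\Psi_e$ be the sum of $\psi_e$ and the term of $Q_j$ belonging to $e$. It satisfies Definition 11(a). Put $\bar\kappa_e=\psi_e''(d_e(b_j))$ and $\kappa_e=\Psi_e''(d_e(p))$. We omit negligible terms from now on. For a quiet edge,
$$|d_e(p-b_j)|\le1/H\le1,\qquad\kappa_e\le4\bar\kappa_e.$$

Put $\gamma=\vartheta/256$ and $\rho=\gamma/H$. For each quiet edge, write
$$\Psi_e(d_e(p)+\delta)=\Psi_e(d_e(p))+\Psi_e'(d_e(p))\,\delta+C_e(\delta)+T_e(\delta).$$
Here $C_e,T_e$ and their derivatives vanish at $0$, and
$$T_e''(\delta)=\chi(|\delta|/\rho)\,\Psi_e''(d_e(p)+\delta).$$
Thus $T_e\ge0$, and $T_e=0$ on $[-\rho/2,\rho/2]$.

Define $h$ by $h(0)=h'(0)=0$ and $h''(\delta)=1-\chi(|\delta|/\rho)$. On $|\delta|\le\rho$, the curvature of $\Psi_e$ is $(1\pm2\gamma)\kappa_e$. Therefore $C_e=(1\pm2\gamma)\kappa_eh$. Also $h(\delta)\le\langle\delta\rangle$.

We claim that Lemma 7, applied to the quiet edges of each class, gives sparse weights $\tilde\kappa_e$ such that
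$$\sum\tilde\kappa_eh(\delta_e)=(1\pm\gamma)\sum_{\text{quiet}}\kappa_eh(\delta_e),\qquad\delta_e=d_e(w-p).\tag{5}$$
Let $[x]_\ell$ denote $x$ truncated to $[0,\ell]$. The function
$$h_\ell(x-x')=\int\big([x-z]_\ell-[x'-z]_\ell\big)^2\,dz$$
satisfies $h_\ell''(\delta)=2\max(\ell-|\delta|,0)$. Integrating the guarantee of Lemma 7 over $z$ shows that a sparsifier preserves $\sum\kappa_eh_\ell(\delta_e)$ with its own relative accuracy. Since $h''$ is piecewise linear, $h=\sum_\ell\alpha_\ell h_\ell$, with $\ell\in[\rho/2,\rho]$ and $\sum|\alpha_\ell|=O(\Lambda/\rho)$. Moreover $h_\ell\le4\rho h$. A sparsifier of accuracy $\gamma/O(\Lambda)$ therefore gives (5).

The model is
$$M(w)=g_j(w)-\sum_{\text{quiet}}C_e(\delta_e)+(1+4\gamma)\sum\tilde\kappa_eh(\delta_e).$$
It satisfies $M(p)=g_j(p)$ and
$$0\le M(w)-g_j(w)\le32\gamma\sum_{\text{quiet}}\bar\kappa_e\langle\delta_e\rangle.\tag{6}$$

*Property 1.* For $|x|\le1$, (1) gives
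$$\tfrac12\varphi(x)+\tfrac12\varphi(x+\delta)-\varphi(x+\delta/2)\ge\frac{\delta^2}{8(1+|\delta|)}\ge\frac{\langle\delta\rangle}{16}.$$
Let $p^*$ minimize $g_j$, and put $\delta_e^*=d_e(p^*-p)$. At the midpoint of $p$ and $p^*$, the value of $g_j$ lies below the mean of the two end values by at least $\frac\vartheta{16}\sum_{\text{quiet}}\bar\kappa_e\langle\delta^*_e\rangle$. By (6), the excess of $M$ over $g_j$ at this point is no larger. Thus $\min M\le\frac12(g_j(p)+g_j(p^*))$. Since $g_j\le M$, property 1 follows.

*Property 2.* The dense terms of $M$ are $T_e$ on quiet edges and $\Psi_e$ on the other edges. They are tame and satisfy Definition 11, with $H+2\Lambda/\rho$ in place of $H$. The linear terms of the quiet edges combine into one term per vertex, so the rest of $M$ is sparse. By (6), the minimizer of $M$ has $g_j$-value at most $g_j(p)$. By Lemma 13, it lies within $14\hat r$ of $p$.

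*Property 3.* We need the combined linear terms and the sparsifier. By Definition 11(b), an edge contributes to them only if it has an end in $X_0$, or an end that moves by more than $1/(2H)$ between $w_0$ and one of $b_j,p$. By Lemmas 12 and 13, there are $\tilde O(r)$ such vertices. Apply Lemmas 6 and 7.

*Property 4.* If $X\ne\emptyset$, the test fails. Otherwise, minimize the sparse function $M_0=M-\sum T_e$. Accept the result if no vertex moves from $p$ by more than $\rho/4$. An accepted point is a near-minimizer of $M$, because $M_0\le M$ with equality at that point.

If $\hat r\le\rho/200$, then $X=\emptyset$, and every $T_e$ vanishes near the minimizer of $M$. This point then also minimizes $M_0$, and the test succeeds. □

When the test fails, line 6 calls Minimize$(M,p,X)$ recursively.

**Proposition 15.** *A near-minimizer of a smooth problem of size at most $R=n\beta^{10}$ can be found in one unit.*

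**Proof.** A call of size $r$ builds $\tilde O(\beta)$ models. A recursive call made during iteration $i$ has size $\tilde O(r_i)$, by properties 2 and 4. By Lemma 12, the squared sizes of these calls have sum $\tilde O(r^2/\beta^2)$.

Sizes therefore shrink by a factor at least $\sqrt\beta$ at each level. Since sizes are at least $1$, the depth is $O(1/\varepsilon)$. Correctness follows from Lemmas 12–14, by induction in the order in which the calls finish.

At depth $d$, there are $\tilde O(\beta^d)$ calls, and their squared sizes have sum $\tilde O(R^2/\beta^{2d})$. The number of calls of size at least $r$ at this depth is thus
$$\tilde O\big(\min(\beta^d,\ R^2/(r^2\beta^{2d}))\big)=\tilde O\big((R/r)^{2/3}\big).$$
Apart from recursion, a call of size $r$ costs $\tilde O(\beta)$ times $\mathcal C(\tilde O(r))$, plus $\beta n^{1+o(1)}$ time. Sum over the powers of two $r$. The quantities $r^{-2/3}\mathcal C(r)$ are largest near $r=r_0$, both for products and for time. The totals are
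$$\tilde O\big(\beta(R/r_0)^{2/3}\big)=n^{O(\varepsilon)}K\ \text{products},\qquad\beta R^{2/3}r_0^{1/3}n^{1+o(1)}=n^{2+O(\varepsilon)}/\sqrt K\ \text{time}.\qquad\square$$

### 4.2. From smooth functions to minimum cuts

Let $\Gamma_0$ be a polynomially bounded power of two that is at least twice the total capacity. Put
$$F(y)=\sum_ec(e)|\Delta_e(y)|+2\Gamma_0|y_s-1|+2\Gamma_0\sum_u\operatorname{dist}(y_u,[0,1]).$$
Truncating $y$ to $[0,1]$ and then setting $y_s=1$ does not increase $F$. A uniformly random threshold then gives a cut whose expected capacity is at most $F(y)$. Hence the minimum $F^*$ of $F$ equals $f_{s,t}$. Write $\mathcal L(\Gamma)=\{y:F(y)\le F^*+\Gamma\}$. The points of $\mathcal L(\Gamma_0)$ have coordinates in $[-1,2]$.

Let $U$ be a random variable with density proportional to $\chi(\frac52-2|x|)$. This density is supported on $[-1,1]$ and is constant on $[-\frac34,\frac34]$. Define
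$$|\Delta|_\sigma=\mathbb E\,|\Delta-\sigma U|.$$
This function is jointly convex in $(\Delta,\sigma)$ and nondecreasing in $\sigma\ge0$. It lies between $|\Delta|$ and $|\Delta|+\sigma$, and equals $|\Delta|$ when $|\Delta|\ge\sigma$.

Since $\Pr(U\ge\frac12)\ge\frac18$, its slope is at most $\frac34$ in absolute value when $|\Delta|\le\sigma/2$. Therefore
$$D_{|\cdot|_\sigma}(\Delta',\Delta)\ge|\Delta'|/4-2\sigma\qquad\text{if }|\Delta|\le\sigma/2.\tag{7}$$
Given scales $\sigma=(\sigma_e)$, let $F_\sigma$ be obtained from $F$ by replacing $|\Delta_e|$ with $|\Delta_e|_{\sigma_e}$ on the dense edges.

**Definition 16.** A *frame of level* $\Gamma$ is a star system whose scales $\sigma$ are powers of $\beta$, together with a potential $\bar y$, such that:

(a) $F_\sigma(\bar y)\le F^*+\Gamma$;

(b) for all $y,y'\in\mathcal L(\Gamma)$, values can be given to the centres so that $\|y-y'\|\le n\beta^7$.

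**Lemma 17.** *Let $\Gamma$ be a power of two with $n^{-O(1)}\le\Gamma\le\Gamma_0$. From a frame of level $\Gamma$, we can compute a frame of level $\Gamma'=\Gamma/\beta$ in $O(1)$ units.*

**Proof.** Put $\tau_e=\sigma_e/\beta^2$. For $y\in\mathcal L(\Gamma')$, let $\hat y=(1-\beta^{-2})y+\beta^{-2}\bar y$. By joint convexity,
$$F_\tau(\hat y)\le F(y)+\Gamma'/\beta.\tag{8}$$

Let $m_0=\tilde O(n^2)$ be a power of two bounding the number of dense edges. Put $m_j=m_0/\beta^j$ and $\nu_j=\Gamma'/(\beta m_j)$. Let $J=O(1)$ be the least index with $m_J<1$. We construct tame edge sets $E_0\supseteq E_1\supseteq\cdots$ with $|E_j|\le m_j$, starting from all dense edges. The edges of $E_j\setminus E_{j+1}$ receive their new classes in step $j$.

*The function of step $j$.* For $e\in E_j$, put $\ell_e^0=\max(\tau_e,4\nu_j/c(e))$. Let $\ell$ range over the powers of two from $\ell^0_e$ to a common polynomial bound, which exceeds $8$ and every $\ell_e^0$. Define
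$$F_j(y)=F_\tau(y)+\sum_{e\in E_j}\sum_\ell\frac{\nu_j}\ell\big(|\Delta_e(y)|_\ell-|\Delta_e(y)|_{\tau_e}\big).$$
As $\sum_\ell\nu_j/\ell\le c(e)/2$, each dense term is a nonnegative combination of functions $|\cdot|_\ell$ with $\ell\ge\tau_e$. Thus $F_j$ is convex, and
$$F_\tau\le F_j\le F_\tau+O(\log n)\,\Gamma'/\beta.\tag{9}$$
By (8) and (9), $\min F_j\le F^*+\Gamma'/2$. So a minimizer $y^*$ of $F_j$ lies in $\mathcal L(\Gamma)$, as does $\bar y$.

Use the old star system with the scales $\tau$, and let $w_0$ be $\bar y$ with all centres at $0$. By Definition 16(b), $y^*$ extends to a point within $n\beta^9$ of $w_0$. Consider
$$F_j(w)+\mu\|w-w_0\|+\xi\|w\|_2^2,$$
where $\mu$ is negligible and $\xi$ is negligible relative to $\mu$. Comparison with the extension of $y^*$ shows that the minimizer of this function is within $n\beta^9+1$ of $w_0$. With $X_0=V$ and $H=O(\Lambda)$, we have a smooth problem of size at most $n\beta^{10}$. Proposition 15 gives a near-minimizer $y^j$ of $F_j$.

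*The new classes.* For $e\in E_j$, let $\ell_e$ be the least power of two that is at least $\ell_e^0$ and at least $2|\Delta_e(y^j)|$. Let $y\in\mathcal L(\Gamma')$. By Lemma 5 and (7)–(9),
$$\sum_{e\in E_j}\nu_j\Big(\frac{|\Delta_e(\hat y)|}{4\ell_e}-2\Big)\le2\Gamma'.$$
Hence $\sum_{E_j}|\Delta_e(\hat y)|/\ell_e\le16\beta m_j$.

Let $\sigma'_e$ be the largest power of $\beta$ not exceeding $\ell_e/(8J)$. Since $\hat y-\hat y'=(1-\beta^{-2})(y-y')$, we get
$$\sum_{e\in E_j}|\Delta_e(y-y')|/\sigma'_e=O(\beta^2m_j)\qquad\text{for all }y,y'\in\mathcal L(\Gamma').\tag{10}$$

The scale $\sigma'_e$ takes $O(1)$ values. It is determined by the old class of $e$, its capacity, and the dyadic interval containing $|\Delta_e(y^j)|$. The edges of $E_j$ with a given value thus form a tame set. Apply Lemma 8 to each of these sets, with $m'=m_j$. The edges inside parts form a new class, and the remaining edges go to $E_{j+1}$. Their number is $\tilde O(m_j/\beta^2)\le m_{j+1}$. In particular, $E_J$ is empty.

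By Lemma 8 and (10), each new class contributes $O(n\beta^6)$ to the norm in Definition 16(b). This proves (b).

*The new potential.* For $e\in E_j$, we claim that
$$c(e)\,|\Delta_e(y^j)|_{\ell_e/8}\le c(e)\,|\Delta_e(y^j)|_{\tau_e}+\nu_j.$$
If $\ell_e=\tau_e$, this follows from monotonicity. If $\ell_e=4\nu_j/c(e)$, it follows from $|\Delta|_\sigma\le|\Delta|+\sigma$. Otherwise $\ell_e<4|\Delta_e(y^j)|$, and the left side equals $c(e)|\Delta_e(y^j)|$.

Let $\bar y'$ be the mean of $y^0,\dots,y^{J-1}$. For an edge classified in step $j$, apply joint convexity with scale $\ell_e/8$ at $y^j$ and scale $0$ at the other points. Summing over the edges gives
$$F_{\sigma'}(\bar y')\le\frac1J\sum_j\big(F_\tau(y^j)+\nu_jm_j\big)\le F^*+\Gamma'.$$
This proves (a). □

**Theorem 18.** *A minimum cut between two vertices of a structured network can be computed, with high probability, in $O(1)$ units.*

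**Proof.** A frame of level $\Gamma_0$ is given by one class of scale $1$ with the single part $V$, and by the indicator of $s$ as $\bar y$. After $O(1)$ applications of Lemma 17, we have a potential with negligible $F$-error. Truncate it and choose a random threshold. A cut that is not minimum exceeds $F^*$ by at least an inverse polynomial, so Markov's inequality concludes the proof. □

## 5. Computation of cut-trees

A structured network may be a disjoint union of several networks, which we call its *pieces*. All the procedures of this section are applied to all pieces simultaneously.

**Lemma 19.** *Each of the following operations takes $\tilde O(1)$ units.*

1. *In each piece, compute the inclusion-minimal minimum cut between two given vertex sets, together with its capacity.*
2. *Given $O(n)$ disjoint regions, each within a piece, form for each region the network in which the rest of its piece is contracted to one vertex. The disjoint union of these networks is structured.*
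3. *In each piece, given a set of terminals, compute for each terminal the minimal minimum cut separating it from the others. These isolating cuts are disjoint.*

**Proof.** For (1), join all the first sets to a new source and all the second sets to a new sink, using infinite capacities. To obtain minimality, join every vertex to the sink by an edge of sufficiently small capacity. Apply Theorem 18, and evaluate the cuts with Lemma 6.

For (2), refine the partition of $V$ by the regions and discard the edges that leave them. Add one new vertex per region. Join each vertex of the region to it, with capacity equal to the total capacity from that vertex to the outside of the region. Lemma 6 gives these totals.

For (3), we use the isolating cut lemma [18]. Number the terminals, and for each bit compute a minimum cut separating the terminals according to that bit. The minimal isolating cut of a terminal lies within the region of vertices that are on its side of all these cuts. These regions are disjoint, so (2) and (1) finish the computation. □

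Operation (2) adds $O(n)$ vertices and at most one explicit edge per vertex. We shall nest it only $O(\log n)$ times, so all networks remain structured.

Fix a source $s$ in a piece, and let $M_t$ be the minimal minimum cut that contains $t$ and avoids $s$. A *trial* on a terminal set $A\not\ni s$ consists of the following steps. Choose $i$ uniformly in $\{0,\dots,\lceil\log_2n\rceil\}$, sample each terminal with probability $2^{-i}$, and compute the isolating cuts of the sample together with $s$. The next lemma is the sampling argument of [19].

**Lemma 20.** *Let $A'\subseteq A$. In a trial, the isolating cuts of the sampled $t\in A'$ that equal $M_t$ cover $\Omega(|A'|/\log n)$ terminals of $A$ in expectation. Consequently, in $\tilde O(1)$ units we can find a terminal $s'\in A$ maximizing $f_{s,s'}$, together with this maximum.*

**Proof.** Put $a=|M_t\cap A|$. With probability $\Omega(1/(a\log n))$, the terminal $t$ is the only sampled terminal in $M_t$. Its isolating cut is then $M_t$, which covers $a$ terminals. Sum over $t\in A'$, using disjointness.

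Given a threshold $\tau$, perform $O(\log^2n)$ trials. After each, delete the terminals that lie in a sampled terminal's isolating cut of capacity less than $\tau$. No terminal with $f_{s,t}\ge\tau$ is deleted. By the first assertion, all other terminals are deleted with high probability. Binary search on $\tau$ gives the maximum. □

The following procedure is a version for sequences of the recursion in [4]. A cut *changes side* along a sequence whenever it separates two consecutive terms.

**Algorithm 2** Scan$(N,s,P,\kappa)$

▹ *$P$ is a sequence of terminals of the piece $N$, other than $s$. Each terminal keeps the least bound it receives.*

1. If $\kappa=0$ or $P$ is empty, return. If $P=(t)$, give $t$ the bound $f_{s,t}$ and return.
2. Split $P$ into halves $P_1,P_2$. Let $Z\supseteq P_2$ be a minimum cut between $P_2$ and $P_1\cup\{s\}$.
3. Call Scan on $P_1$ with parameter $\kappa$, after contracting $Z$.
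4. Call Scan on $P_2$ with parameter $\kappa$, after contracting the complement of $Z$ into the source.
5. Call Scan$(N,s,P_1,\kappa-1)$.
6. Find $s'\in P_2$ maximizing $f_{s,s'}$. Give the bound $f_{s,s'}$ to every terminal of $P_2$.
7. For each of the two portions of $P_2$ on either side of $s'$, read away from $s'$, call Scan in $N$ with source $s'$ and parameter $\kappa-1$.

**Lemma 21.** *Every bound given to $t$ is at least $f_{s,t}$. The least one equals $f_{s,t}$ if some minimum cut between $s$ and $t$ changes side at most $\kappa$ times along $(s,P)$. For constant $\kappa$, the procedure takes $\tilde O(1)$ units.*

**Proof.** Contraction cannot decrease a flow value. For $t\in P_2\setminus\{s'\}$, we have $f_{s,s'}\ge f_{s,t}$, and hence $f_{s',t}\ge\min(f_{s',s},f_{s,t})=f_{s,t}$. So all bounds are valid.

Let $S\ni t$ be a minimum cut as in the statement. We use the inequalities
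$$c(S)+c(Z)\ge c(S\cap Z)+c(S\cup Z),\qquad c(S)+c(Z)\ge c(S\setminus Z)+c(Z\setminus S).$$

Suppose that $t\in P_1$. If $S$ changes side within $P_2$, line 5 applies. If $P_2\subseteq S$, then $c(S\cap Z)\ge c(Z)$, so $S\cup Z$ is also a minimum cut. If $P_2\cap S=\emptyset$, then $c(Z\setminus S)\ge c(Z)$, so $S\setminus Z$ is a minimum cut. In these last two cases, line 3 applies.

Suppose that $t\in P_2$. If $S\cap P_1=\emptyset$, then $c(S\cup Z)\ge c(Z)$, so $S\cap Z$ is a minimum cut and line 4 applies. Otherwise, $S$ changes side at most $\kappa-1$ times within $P_2$. If $s'\in S$, then $f_{s,s'}\le c(S)=f_{s,t}$, and line 6 is exact. If $s'\notin S$, then $S$ is a minimum cut between $s'$ and $t$, and line 7 applies.

The calls of lines 3 and 4 use disjoint regions, so they are run together. They produce $O(\log n)$ levels, and each level makes three simultaneous families of calls with parameter $\kappa-1$. The cost satisfies $T(\kappa)\le O(\log n)\big(3T(\kappa-1)+\tilde O(1)\big)$. □

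We use two results of Probst Gutenberg and Yuan [7, Theorems 4.1 and 4.2]. For an explicitly given network with positive integer capacities bounded by $n^{O(1)}$, each of the following can be computed in $\tilde O(1)$ times the cost of a maximum flow:

- the values $f_{s,t}$ for a fixed $s$ and all $t$;
- for a terminal set $U$ and an integer $b\ge1$ with $f_{u,v}\ge b$ for all distinct $u,v\in U$, a list of $\tilde O(1)$ trees on $U$ such that each cut of capacity at most $1.1b$ is crossed by at most two edges of one of them.

**Proposition 22.** *Suppose that each piece is connected and has a source $s$ and a subset of $V$ as terminals. In $\tilde O(1)$ units, we can compute $f_{s,t}$ for all these terminals.*

**Proof.** By Lemma 7, compute a sparsifier that preserves cuts within a factor $1\pm0.01$. Scale both networks so that the sparsifier can be taken to have integer capacities of at least $100$. Compute its flow values $\tilde f_{s,t}$.

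Let $b$ run through $O(\log n)$ integers that start at $100$ and have successive ratios at most $1.02$. For each $b$, compute the trees above in the sparsifier, with $U$ consisting of $s$ and the terminals satisfying $\tilde f_{s,t}\ge b$. Run Scan with $\kappa=4$ on the depth-first order of each tree, starting from $s$.

If $b\le\tilde f_{s,t}\le1.02b$, a true minimum cut between $s$ and $t$ has sparsifier capacity at most $1.02\cdot1.01\,b/0.99<1.1b$. It is thus crossed by at most two edges of one of the trees. It changes side at most four times along the corresponding order, so Lemma 21 applies. The computations on the sparsifier take $n^{1+o(1)}$ time in total. □

**Theorem 23.** *Let a network on $V$ be obtained from $G$ by adding $O(n)$ edges with polynomially bounded integer capacities. For every $K\in[1,n^{2/3}]$, its cut-tree can be computed, with high probability, using $n^{O(\varepsilon)}K$ products and $n^{2+O(\varepsilon)}/\sqrt K$ further time.*

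**Proof.** Add a spanning path of total capacity less than $1$. This makes the network connected. Its minimum cuts are minimum cuts of the original network, and the original values are recovered by rounding down.

As in [1], we maintain a tree of supervertices. The *auxiliary network* of a supervertex $X$ is obtained by contracting each component of the tree minus $X$. A minimum cut in this network between two vertices of $X$ may be used to split $X$. When all supervertices are singletons, the tree is a cut-tree.

*Representation.* Root the tree. At each supervertex, call *heavy* a child whose subtree contains the most vertices, and call the other children *light*. Let the region of $X$ consist of $X$ and the subtrees of its light children. Group the supervertices by the number of light edges between them and the root. There are $O(\log n)$ groups, and the regions within a group are disjoint.

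The auxiliary networks of one group form a structured network, as follows. Keep the edges inside each region, and tie each light subtree together with infinite explicit edges. Add two vertices per region, one for the heavy subtree and one for everything outside the subtree of $X$. Subtrees are intervals in depth-first order, so the requests in the proof of Lemma 6 give the capacities from each vertex of the region to these two vertices. The capacity between the two new vertices is the weight of the tree edge to the heavy child, minus the capacity from the region to the heavy subtree.

*One round.* In each supervertex $X$ with $|X|\ge2$, choose a uniformly random source $s$. Compute $f_{s,t}$ for all $t\in X\setminus\{s\}$ by Proposition 22, and perform a trial on $X\setminus\{s\}$. Keep the isolating cut of a sampled $t$ if it has capacity $f_{s,t}$ and contains at most $|X|/2$ vertices of $X$. The kept sets are disjoint minimum cuts, so they can be used successively to split $X$. Splitting one supervertex does not alter the auxiliary networks of the others. A round takes $\tilde O(1)$ units.

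*Number of rounds.* For any pair $s,t\in X$, the minimal minimum cuts on the side of $s$ and on the side of $t$ are disjoint. One of them therefore contains at most half of $X$. For random $s$, the expected number of terminals with $|M_t\cap X|\le|X|/2$ is thus at least $(|X|-1)/2$.

By Lemma 20, the kept cuts cover $\Omega(|X|/\log n)$ terminals in expectation. Each covered terminal is separated from at least $|X|/2$ others. The expected number of pairs sharing a supervertex therefore decreases by a factor $1-\Omega(1/\log n)$ in each round. With high probability, $O(\log^2n)$ rounds suffice. □

## 6. Application to multiple parametric edges

**Theorem 24.** *Consider an undirected network with $n$ vertices and $k=O(\log n)$ parametric edges, whose other capacities are polynomially bounded integers. For every fixed $\varepsilon>0$, the cut-trees of all $2^k$ networks $G_J$ can be computed, with high probability, in total time*
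$$O\big(2^{2k/3}\,n^{4/3+\varepsilon}\,\mathrm{MM}(n,2^k)^{1/3}\big).$$
*They determine the all pairs maximum flow values and minimum cuts for all values of the parameters.*

**Proof.** Put $q=2^k$. Each $G_J$ is obtained from $G$ by adding at most $k$ edges. Run the $q$ computations of Theorem 23 side by side, pausing each one when it requests a product. When all are paused or finished, answer their requests with $O(\log n)$ multiplications of an $n\times n$ matrix by an $n\times q$ matrix. The total time is
$$n^{O(\varepsilon)}\big(K\cdot\mathrm{MM}(n,q)+qn^2/\sqrt K\big).$$
Choose $K=(qn^2/\mathrm{MM}(n,q))^{2/3}$. We may assume that $qn\le\mathrm{MM}(n,q)\le qn^2$, so $K\in[1,n^{2/3}]$. Rescaling $\varepsilon$ gives the stated bound, which also covers the construction of the matrices $A_i$.

Since $q$ is polynomial in $n$, a union bound shows that all the trees are correct with high probability. The last assertion is Proposition 2. □

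**Corollary 25.** *Under the same assumptions, the running time is:*

1. *$O(2^{2k/3}n^{2+\varepsilon})$ if $k\le0.32\log_2n$;*
2. *$O\big((2^{\omega k/3}n^2+2^kn^{1+\omega/3})\,n^\varepsilon\big)$ in general, where $\omega<2.372$ is the matrix multiplication exponent, and hence $O(2^kn^{1.791})$ if $k\ge\log_2n$;*
3. *$O(2^kn^{5/3+\varepsilon})$ if $k\ge C_\varepsilon\log n$, for a constant $C_\varepsilon$.*

**Proof.** For (1), $\mathrm{MM}(n,n^{0.32})=n^{2+o(1)}$ by [23]. For (2), division into square blocks gives $\mathrm{MM}(n,q)\le(q^{\omega-2}n^2+qn^{\omega-1})n^{o(1)}$, and the bound on $\omega$ is also in [23]. For (3), $\mathrm{MM}(n,n^a)\le n^{a+1+\varepsilon}$ for all sufficiently large $a$ [24]. □

Recent preprints [25,26] give better rectangular exponents: $2$ for $q=n^a$ with $a\le1/2$, and $1+a+1/(4a)$ for $a\ge1/2$. With these bounds, item (1) extends to $k\le\frac12\log_2n$. For larger $k=a\log_2n$, the time becomes $O(2^kn^{5/3+1/(12a)+\varepsilon})$.

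For $k$ between $C_\varepsilon\log n$ and $n$, the networks $G_J$ can be processed in batches of polynomial size. The time per tree is still $O(n^{5/3+\varepsilon})$. In that range, the high probability guarantee holds for each tree separately.

## 7. Open problems

Three questions remain. First, our algorithm spends at least about $n^{5/3}$ time on each tree, so it does not improve on separate computations when $m\le n^{5/3}$. Can the trees of a sparse network share work as well? Second, can the further time $n^2/\sqrt K$ in Theorem 23 be reduced to $n^2/K$ for $K\le\sqrt n$? This would replace $2^{2k/3}$ by $2^{k/2}$ for small $k$. Third, is there a comparable algorithm that is deterministic, or that accepts arbitrary real fixed capacities?
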